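# A tight quadratic speed limit for LEAPS under temperature annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

LEAPS samples a discrete distribution by simulating a learned continuous-time Markov chain and correcting it with proactive importance weights. We determine how good these weights can be in the worst case, for single-site jumps and temperature annealing from the uniform distribution in dimension $d$. We measure cost by the budget $\Lambda$, the time integral of the largest total jump rate. For the mean-field Potts model in its metastable range, every rate matrix with subexponential budget has effective sample size (ESS) at most $\exp(-cd^2/(\Lambda+d))$. Conversely, for every potential with bounded single-site differences, a locally equivariant rate matrix with budget $O(d^2)$ samples the target exactly and has ESS at least $0.99$. This is an existence result, with no bound on network size. Together the bounds show that, for this Potts model, ESS $e^{-\varepsilon}$ costs $\Theta(d^2/\varepsilon)$ whenever $d^{-c}\le\varepsilon\le cd$. On the same model, following the annealing path needs an exponential budget, while other reverse rates give constant weights at budget $O(d)$. We also prove a lower bound that allows resampling, and show that permutation-equivariant rates need an exponential budget for constant ESS on a quartic Curie–Weiss model.

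## 1. Introduction

Sampling from a distribution known up to normalization is hardest when its mass lies behind a free-energy barrier. Annealing does not always help. At a first-order phase transition, the mass of the annealed distribution moves from one phase to another while the states between them remain exponentially unlikely. Tempering algorithms are known to be exponentially slow in this situation (Bhatnagar & Randall, 2004).

Learned transport offers a possible way out. The LEAPS algorithm of Holderrieth, Albergo & Jaakkola (2025) trains the rate matrix of a continuous-time Markov chain (CTMC) with a physics-informed neural network (PINN) objective. It removes the remaining error with proactive importance weights, which have zero variance if the chain follows the annealing path exactly. This guarantee places no limit on the rates, although the rates determine the cost of simulation.

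Following an annealing path across a bottleneck is known to be exponentially expensive (see Section 7). That fact does not settle the performance of LEAPS, since a sampler needs good weights only at the final time and may leave the path in between. We therefore ask for the best final ESS over *all* rate matrices of a given cost. For single-site jumps and temperature annealing, our **main contributions** are:

- We show that if the annealing path leaves a well of depth $\Delta\ge24$, then every rate matrix with budget $\Lambda\le e^{\Delta/4}$ has $\log(1/\mathrm{ESS})\ge\Delta^2/(200(\Lambda+\Delta))$.
- For every Lipschitz potential, we construct locally equivariant rates with budget $O(d^2)$ and ESS close to one. On mean-field models in their metastable range, the two bounds match up to constants.
- On these models, we show that the PINN objective evaluated under the annealing path is small only at an exponential budget. We also show that proactive weights can be exponentially worse than other weights for the same chain.
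- For Lipschitz potentials, we prove a corresponding variance bound for any number of walkers with resampling, losing a squared logarithm.
- We show that permutation equivariance raises the budget for constant ESS from $\Theta(d^2)$ to $e^{\Omega(d)}$ on a quartic Curie–Weiss model.

## 2. Setup and Assumptions

The state space is $S=\mathcal T^d$ with $|\mathcal T|=N\ge2$. Two states are **neighbors** if they differ in one coordinate. We normalize the **potential** $U:S\to\mathbb R$ so that $\max U=0$ and use **temperature annealing**:

$$\gamma_t(x)=\frac{e^{-tU(x)}}{|S|},\qquad Z_t=\sum_x\gamma_t(x),\qquad \rho_t=\frac{\gamma_t}{Z_t}\qquad(0\le t\le1).$$

Thus $\gamma_t(x)$ is nondecreasing in $t$, and $Z_t\ge Z_0=1$. We call $U$ **$L$-Lipschitz** if $|U(x)-U(y)|\le L$ for all neighbors $x,y$.

A CTMC starts at $X_0\sim\rho_0$ and jumps from $x$ to $y$ at rate $Q_t(y,x)$. Throughout, rates are bounded, piecewise continuous in $t$, and allow only jumps between neighbors. Any single-site MCMC moves are counted as part of $Q_t$. The **budget** is

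$$\Lambda=\int_0^1\max_x\lambda_t(x)\,dt,\qquad \lambda_t(x)=\sum_{y\ne x}Q_t(y,x).$$

This is the expected number of network evaluations when the chain is simulated exactly by thinning a Poisson process of intensity $\max_x\lambda_t(x)$. All our results concern the continuous-time chain.

**Proactive weights.** Define the reverse rates $\bar Q_t(y,x)=Q_t(x,y)\gamma_t(y)/\gamma_t(x)$ for $y\ne x$, and let $\bar\lambda_t(x)=\sum_{y\ne x}\bar Q_t(y,x)$. The normalized proactive weight $W$ is given by

$$\mathcal K_t(x)=-U(x)+\lambda_t(x)-\bar\lambda_t(x),\qquad A_t=\int_0^t\mathcal K_s(X_s)\,ds,\qquad W=\frac{e^{A_1}}{Z_1}.$$

Let $\overrightarrow{\mathbb P}$ be the path law of $X$. Let $\overleftarrow{\mathbb P}$ be the path law of the chain run backward from $\rho_1$ with rates $\bar Q$. Holderrieth et al. (2025, Theorem 5.2) prove that

$$W=\frac{d\overleftarrow{\mathbb P}}{d\overrightarrow{\mathbb P}}.\tag{1}$$

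In particular $\mathbb EW=1$. The **effective sample size** is $\mathrm{ESS}=1/\mathbb E[W^2]$, the limit of its usual estimate as the number of walkers grows.

**Local equivariance.** LEAPS uses rates $Q_t(y,x)=[G_t(y,x)]_+$, where $G_t$ is locally equivariant: $G_t(y,x)=-G_t(x,y)$ for neighbors. These are exactly the **one-way** rates, which use each edge in at most one direction at a time. Indeed, for one-way rates we may take $G_t(y,x)=Q_t(y,x)-Q_t(x,y)$. Our constructions are one-way, and our lower bounds do not assume it.

## 3. A Speed Limit for Proactive Importance Sampling

For $V\subset S$, let $\partial V$ be the set of states in $V$ that have a neighbor outside $V$. We call $V$ a **well of depth $\Delta$** if

$$\rho_0(V^c)\le e^{-\Delta},\qquad\rho_1(V)\le e^{-\Delta},\qquad\gamma_1(\partial V)\le e^{-\Delta}.\tag{2}$$

The annealing path starts inside the well and ends outside it, while the rim stays unlikely. Section 8 gives standard models with $\Delta$ proportional to $d$.

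We begin with a heuristic. Let $q_t$ be the law of $X_t$, and call $\log(q_t(x)/\gamma_t(x))$ the *height* of $x$. If a jump changes the height by $u$, then $\bar Q$ misses the true reverse rate by a factor $e^u$. This adds about $u^2$ to $\log(1/\mathrm{ESS})$. To cross the rim at moderate rates, the mass must climb to a height of order $\Delta$. Doing so in $\Lambda$ jumps should cost $\Lambda(\Delta/\Lambda)^2$.

This argument ignores that a walker's height also changes while it waits, and that mass may cross the rim a little at a time. Its conclusion is nevertheless correct.

**Theorem 3.1 (Speed limit).** *Suppose there is a well of depth $\Delta\ge24$. Then every rate matrix with budget $\Lambda\le e^{\Delta/4}$ satisfies*

$$\mathrm{ESS}\le\big(\mathbb E\sqrt W\big)^2\le\exp\left(-\frac{\Delta^2}{200(\Lambda+\Delta)}\right).$$

The proof is in Appendix A. The bound on $\mathbb E\sqrt W$ also controls typical runs. If $\hat Z$ is the average of $e^{A_1}$ over $M$ independent walkers, then Markov's inequality and subadditivity of the square root give

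$$\mathbb P[\hat Z\ge Z_1/2]\le\sqrt{2M}\;\mathbb E\sqrt W.$$

Estimating $Z_1$ within a factor of two therefore takes a number of walkers exponential in $\Delta^2/(\Lambda+\Delta)$.

## 4. Attaining the Limit via Gray Codes

Theorem 3.1 permits constant ESS once $\Lambda$ is of order $\Delta^2$. Since following the annealing path costs $e^{\Omega(\Delta)}$, one might expect the theorem to be far from tight. In fact a quadratic budget suffices for every Lipschitz target, whatever its barriers.

The idea is to generate coordinates one at a time, early in the schedule, while $\gamma_t$ is still almost uniform. Biasing a coordinate directly would use jumps between states whose masses differ by a constant factor. Each coordinate would then cost a constant factor of ESS.

To avoid this, we borrow $r$ coordinates that have not yet been generated and order their $n=N^r$ configurations by a Gray code. Together with the current coordinate, they form a path of $N$ blocks of length $n$. We first deform the uniform law on this path into a slowly varying profile with the desired block masses. We then flatten the profile inside each block, without any jumps between blocks.

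The borrowed coordinates end up uniform again, and every jump changes the height by only $O(1/n)$. One coordinate thus takes budget $O(n)$ and adds $O(1/n)$ to $\log(1/\mathrm{ESS})$.

**Theorem 4.1 (Quadratic budgets suffice).** *For all $N\ge2$ and $L>0$ there is a constant $C$ with the following property. For every $d$, every $L$-Lipschitz potential and every $0<\varepsilon\le d$, there is a locally equivariant $G_t$ such that the chain with rates $[G_t]_+$ satisfies*

$$X_1\sim\rho_1,\qquad \mathrm{ESS}\ge e^{-\varepsilon},\qquad\Lambda\le C\left(\frac{d^2}{\varepsilon}+\varepsilon^{-C}\right).$$

The proof is in Appendix B.

*Remark 4.2.* The rates are explicit in terms of the conditionals $\rho_1(x_i\mid x_1,\dots,x_{i-1})$, which may be hard to compute. Like the universal representation theorem of Holderrieth et al. (2025), Theorem 4.1 does not bound the size of a network that represents $G_t$.

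## 5. PINN Objective and Choice of Reverse Rates

We next compare the quadratic budget with two other ways of using a CTMC. The first is to follow the annealing path. With reference marginals $\rho_t$ and a learned free energy $\hat F_t$, the PINN objective is

$$\mathcal L=\int_0^1\mathbb E_{x\sim\rho_t}\big|\mathcal K_t(x)-\partial_t\hat F_t\big|^2\,dt.$$

The second is to change the weights. Reverse rates other than $\bar Q$ also give valid weights through (1). Holderrieth et al. (2025) select $\bar Q$ from this family because it is optimal when $q_t=\rho_t$.

**Proposition 5.1.**

*(a) If there is a well of depth $\Delta$, then $\mathcal L\le1$ implies $\Lambda\ge e^\Delta/2-2$.*

*(b) For every $L$-Lipschitz potential there are one-way rates with $\Lambda\le2Ne^Ld$ and $X_1\sim\rho_1$. With the true time reversal in place of $\bar Q$, their weights are identically one.*

Part (a) is a standard bottleneck argument, and part (b) is autoregressive sampling written as a CTMC. We prove both in Appendix C.

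Suppose now that $U$ is $L$-Lipschitz with $L$ fixed and has a well of depth $\Omega(d)$. By (a), chains with a small PINN objective cost exponentially more than the chains of Theorem 4.1. By Theorem 3.1, the exact sampler in (b) has proactive ESS $e^{-\Omega(d)}$, although another member of the same family of weights gives it ESS one. Away from the annealing path, the proactive rule can therefore be exponentially suboptimal.

## 6. Adding Resampling

LEAPS may also resample its walkers. We start $M$ independent walkers from $\rho_0$ with weights $w^j_0=1/M$. They move independently, and their weights follow $\dot w^j_t=\mathcal K_t(X^j_t)w^j_t$.

At finitely many fixed times, the population may be replaced by $M$ walkers at currently occupied states, with nonnegative weights. The replacement may depend on the whole history. It must preserve the total weight, and it must preserve $\sum_jw^j\delta_{X^j}$ in conditional expectation. This includes resampling triggered by an ESS threshold on a time grid.

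Let $\hat Z=\sum_jw_1^j$, and let $\bar n\le M\Lambda$ be the expected total number of jumps.

**Theorem 6.1.** *Let $U$ be $L$-Lipschitz with a well of depth $\Delta\ge24$, and let $\Lambda\le e^{\Delta/4}$. Then every such scheme satisfies*

$$\operatorname{Var}\left(\frac{\hat Z}{Z_1}\right)\ge\frac{c\,\Delta^2}{(M+\bar n)\log^2\!\big(2Md(1+\Lambda)\big)},$$

*where $c>0$ depends only on $N$ and $L$.*

The proof is in Appendix D. This bound counts the jumps actually made, and the largest rate enters it only through a logarithm.

## 7. Related Work

**Escorted sampling.** Proactive weights are a discrete counterpart of the escorted Jarzynski equality (Vaikuntanathan & Jarzynski, 2008), which also underlies the continuous sampler of Albergo & Vanden-Eijnden (2025). For a deterministic flow in $\mathbb R^d$, the final weight does not depend on the intermediate densities. With jumps it does, and Theorem 3.1 quantifies that dependence. Carbone (2026) uses direct jumps between basins and bounds the number needed for zero variance. Our chains must cross the barrier by single-site moves.

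**Cost of following a path.** Máté & Fleuret (2023) observed that annealing can force mass to teleport between modes. Chemseddine et al. (2025) and Chen & Liu (2026) show that the resulting velocities or Wasserstein lengths can be very large. He et al. (2026) develop a discrete action that gives convergence guarantees for annealing with reversible chains. These quantities measure the cost of realizing a prescribed path. Our bounds concern the final weights of arbitrary chains, and Theorem 4.1 shows that the exponential cost of following the path does not carry over to them.

**Thermodynamic speed limits.** Inequalities of the form "dissipation times activity exceeds distance squared" are due to Shiraishi et al. (2018) and Van Vu & Saito (2023). Theorem 3.1 has the same form and uses a similar convexity step. Distance alone cannot bound proactive weights, however: a product target can be reached over Hamming distance of order $d$ with linear budget and ESS one. Lemma A.1 provides the barrier estimate that takes its place. Borrowing a uniform auxiliary system to realize a transformation through many partial equilibrations is an idea from memory-assisted thermal processes (Czartowski et al., 2023). Our borrowed coordinates play a similar role.

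## 8. Mean-Field Models

We apply the results to two models with a first-order transition. In both, $N$ and $\beta$ are fixed, and potentials are given up to an additive constant.

**Potts model.** For $N\ge3$, let

$$U(x)=-\frac\beta{2d}\sum_{i,j}\mathbf 1_{x_i=x_j},\qquad \frac{2(N-1)}{N-2}\log(N-1)<\beta<N.$$

In this *metastable range*, the ordered phases dominate while the disordered phase remains locally stable (see Cuff et al., 2012).

**Quartic Curie–Weiss model.** For $\mathcal T=\{-1,+1\}$, let

$$U(x)=-\beta d\,\mu(x)^4,\qquad\mu(x)=\frac1d\sum_ix_i,\qquad\beta>\log2.$$

**Corollary 8.1.** *In both models, $U$ is $8\beta$-Lipschitz and has a well of depth $\Omega(d)$. Consequently there is $c>0$ such that, for all large $d$ and all $d^{-c}\le\varepsilon\le cd$,*

$$\inf\{\Lambda:\ \mathrm{ESS}\ge e^{-\varepsilon}\}=\Theta(d^2/\varepsilon).$$

*The infimum may be taken over all rate matrices or over locally equivariant ones.*

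These targets are invariant under permutations $\pi$ of the sites, so it is natural to impose $Q_t(\pi y,\pi x)=Q_t(y,x)$. Attention without positional information has this property. The construction of Section 4 breaks the symmetry, and for the quartic model this is unavoidable.

**Theorem 8.2.** *For the quartic Curie–Weiss model there is $c>0$ such that, for all large $d$, every permutation-equivariant rate matrix with $\Lambda\le e^{cd}$ satisfies*

$$\mathrm{ESS}\le\exp\left(-\frac{cd}{\log(2+\Lambda)}\right).$$

Both statements are proved in Appendix E. The resulting budgets are as follows.

| Requirement | Least budget |
|---|---|
| Constant weights, with free choice of reverse rates | $O(d)$ |
| Proactive ESS at least $1/2$ | $\Theta(d^2)$ |
| PINN objective at most $1$ under $\rho_t$ | $e^{\Omega(d)}$ |
| Proactive ESS at least $1/2$ with permutation-equivariant rates (quartic model) | $e^{\Omega(d)}$ |

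## 9. Discussion

For single-site LEAPS with temperature annealing and Lipschitz potentials, the worst-case budget for constant ESS is $\Theta(d^2)$. The lower bound holds for every rate matrix, so larger networks cannot remove it. Changing the reverse rates can, and other annealing paths or nonlocal jumps fall outside its scope.

Our lower bounds require a well in the sense of (2), and we do not claim them for the two-dimensional lattice models on which LEAPS was tested. It remains open whether the logarithms in Theorems 6.1 and 8.2 are needed. It is also open whether training on the final weights can find chains like those of Theorem 4.1.

## A. Proof of Theorem 3.1

We use three standard facts about a finite CTMC with rates $R_t$ and positive marginals $m_t$. For the first two, see Holderrieth et al. (2025). For the third, see Chetrite & Touchette (2015).

1. **Time reversal.** Read backward, the chain jumps from $y$ to $x$ at rate $m_t(x)R_t(y,x)/m_t(y)$.

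2. **Change of rates.** Multiplying the rates by $e^{v_t(y,x)}$, with $v$ bounded, multiplies the path law by
$$\mathcal E(v)=\exp\Big(\sum_{\text{jumps}}v-\int_0^1\sum_{y\ne X_t}R_t(y,X_t)\big(e^{v_t(y,X_t)}-1\big)dt\Big).$$

3. **Doob transform.** Reweight the path law by $\exp\int_0^1f_t(X_t)\,dt$, with $f$ bounded, and normalize. The result is a CTMC with initial law proportional to $m_0g_0$ and rates $R_t(y,x)g_t(y)/g_t(x)$, where $g_t(x)=\mathbb E[\exp\int_t^1f_s(X_s)\,ds\mid X_t=x]$.

We also use the following consequence of data processing, valid for every event $E$:

$$m(E)\log\frac1{\rho(E)}\le\mathrm{KL}(m\|\rho)+\log2.\tag{3}$$

### A.1. Every flow out of a well must climb

A **flow** consists of positive probability vectors $m_t$ and bounded fluxes $J_t(y,x)\ge0$ between neighbors, satisfying

$$\dot m_t(x)=\sum_{y\neq x}\big(J_t(x,y)-J_t(y,x)\big).$$

For a flow, we write

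$$\phi_t=\log\frac{m_t}{\gamma_t},\qquad u_t(y,x)=\phi_t(y)-\phi_t(x),\qquad\langle f\rangle=\int_0^1\sum_{x\ne y}J_t(y,x)f_t(y,x)\,dt.$$

Let $D_i=\mathrm{KL}(m_i\|\rho_i)$ for $i=0,1$. A jump $x\to y$ is a **leak** if $x\in\partial V$ and both $\phi_t(x)$ and $\phi_t(y)$ are below $\Delta/2$. Put $\mathcal R=\langle\mathbf 1_{\text{leak}}\rangle$.

**Lemma A.1.** *If $V$ is a well of depth $\Delta>0$, then every flow satisfies*

$$\Delta\le3D_0+D_1+2+2\langle u_+\rangle+\Delta\mathcal R.$$

*Proof.* Let $\psi(s)=\min\{1,2s_+/\Delta\}$ and

$$\Phi_t=m_t(V^c)+\sum_{x\in V}\int_0^{m_t(x)}\psi\Big(\log\frac v{\gamma_t(x)}\Big)dv.$$

The derivative of $\Phi_t$ with respect to $m_t(x)$ is $\Psi_t(x)$, where $\Psi_t=\psi(\phi_t)$ on $V$ and $\Psi_t=1$ on $V^c$. Since $\gamma_t$ and $\psi$ are nondecreasing, the dependence on $\gamma_t$ contributes a nonpositive term to $\dot\Phi_t$. Hence

$$\dot\Phi_t\le\sum_{x\ne y}J_t(y,x)\big(\Psi_t(y)-\Psi_t(x)\big).$$

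We bound the difference in three cases.

- If $x\notin V$ or $\phi_t(x)\ge\Delta/2$, then $\Psi_t(x)=1$ and the difference is nonpositive.
- Otherwise, if $y\in V$ or $\phi_t(y)\ge\Delta/2$, it equals $\psi(\phi_t(y))-\psi(\phi_t(x))\le2u_+/\Delta$.
- All remaining jumps are leaks, and for them it is at most $1$.

Thus $\Phi_1-\Phi_0\le2\langle u_+\rangle/\Delta+\mathcal R$.

Next, $\Phi_1\ge1-m_1(V)$. For all $m,\gamma>0$,

$$\int_0^m[\log(v/\gamma)]_+\,dv\le m\log(m/\gamma)-m+\gamma,$$

and the right side is nonnegative. As $\gamma_0=\rho_0$, this gives $\Phi_0\le m_0(V^c)+2D_0/\Delta$. Finally, (2) and (3) give $\Delta\,m_0(V^c)\le D_0+1$ and $\Delta\,m_1(V)\le D_1+1$. Combining these inequalities proves the lemma. ∎

### A.2. A flow between the forward and reverse chains

Let $\kappa=-2\log\mathbb E\sqrt W$. By Hölder's inequality,

$$1=\mathbb EW\le(\mathbb E\sqrt W)^{2/3}(\mathbb EW^2)^{1/3},$$

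so $\mathrm{ESS}\le e^{-\kappa}$. It remains to bound $\kappa$ from below.

Define $\mathbb P^*$ by $d\mathbb P^*/d\overrightarrow{\mathbb P}=e^{\kappa/2}\sqrt W$. By (1), we have $d\mathbb P^*/d\overleftarrow{\mathbb P}=e^{\kappa/2}/\sqrt W$. Therefore

$$\kappa=\mathrm{KL}(\mathbb P^*\|\overrightarrow{\mathbb P})+\mathrm{KL}(\mathbb P^*\|\overleftarrow{\mathbb P}).$$

By Fact 3, $\mathbb P^*$ is a CTMC with positive marginals $m_t$ and rates $Q_te^{a_t}$ for a bounded function $a_t(y,x)$. We use its flow,

$$J_t(y,x)=m_t(x)Q_t(y,x)e^{a_t(y,x)}.$$

By Fact 1, its reverse rate from $y$ to $x$ is

$$\frac{J_t(y,x)}{m_t(y)}=\bar Q_t(x,y)\,e^{a_t(y,x)-u_t(y,x)}.$$

We apply Fact 2 forward in time to the first divergence and backward in time to the second. With $\ell(a)=a-1+e^{-a}\ge0$, this gives

$$\kappa=D_0+D_1+\langle\ell(a)\rangle+\langle\ell(a-u)\rangle.\tag{4}$$

We need two scalar inequalities. For $|\theta|<1$,

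$$\sup_a\big(\theta a-\ell(a)\big)=\theta+(1-\theta)\log(1-\theta)\le\theta^2.$$

Since $|u|\le|a|+|a-u|$, it follows that

$$\theta|u|\le\ell(a)+\ell(a-u)+2\theta^2\qquad(0<\theta<1).\tag{5}$$

Also, $e^{s-a}\ge1+s-a$ gives

$$s\le\ell(a)+e^se^{-a}\qquad(s\in\mathbb R).\tag{6}$$

### A.3. Conclusion

We have $\langle e^{-a}\rangle=\int_0^1\sum_xm_t(x)\lambda_t(x)\,dt\le\Lambda$. Thus (6) with $s=1$ gives $\langle1\rangle\le\kappa+e\Lambda$. By (4) and (5),

$$\langle u_+\rangle\le\frac\kappa\theta+2\theta(\kappa+e\Lambda).$$

The states from which a leak can start have total mass at most $e^{\Delta/2}\gamma_t(\partial V)\le e^{-\Delta/2}$. Applying (6) with $s=\Delta/4$ to the leaks gives

$$\frac\Delta4\mathcal R\le\langle\ell(a)\rangle+e^{\Delta/4}e^{-\Delta/2}\Lambda\le\langle\ell(a)\rangle+1.$$

By (4), $3D_0+D_1+4\langle\ell(a)\rangle\le4\kappa$. Lemma A.1 now yields

$$\Delta\le6+4e\theta\Lambda+\Big(4+4\theta+\frac2\theta\Big)\kappa.$$

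Choose $\theta=\Delta/(44(\Lambda+\Delta))$. The first two terms are each at most $\Delta/4$, and the coefficient of $\kappa$ is at most $2.1/\theta$. Hence

$$\kappa\ge\frac{\theta\Delta}{4.2}\ge\frac{\Delta^2}{200(\Lambda+\Delta)}.\qquad∎$$

## B. Proof of Theorem 4.1

Constants in this appendix depend only on $N$ and $L$. We first bound the second moment of the weights of an exact sampler.

**Lemma B.1.** *Suppose the chain has marginals $q_t>0$ with $q_1=\rho_1$. Let $J_t(y,x)=q_t(x)Q_t(y,x)$, and define $u$ from the flow $(q,J)$ as in Appendix A.1. Then*

$$\log\mathbb E[W^2]\le\int_0^1\max_y\sum_{x\ne y}\frac{J_t(y,x)}{q_t(y)}\big(e^{u_t(y,x)}-1\big)^2dt.$$

*Proof.* Read backward, both path laws in (1) start from $\rho_1$. The rate from $y$ to $x$ is $J_t(y,x)/q_t(y)$ under $\overrightarrow{\mathbb P}$, and it is $e^{u_t(y,x)}$ times this under $\overleftarrow{\mathbb P}$. So $W=\mathcal E(u)$ by Fact 2, applied in reverse time. Moreover,

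$$\mathcal E(u)^2=\mathcal E(2u)\exp\int_0^1\sum_{x\ne X_t}\frac{J_t(X_t,x)}{q_t(X_t)}\big(e^{u_t(X_t,x)}-1\big)^2dt.$$

The claim follows because $\mathbb E\,\mathcal E(2u)=1$. ∎

**Transport along a path.** Let $z_1,\dots,z_K$ be distinct states such that consecutive ones are neighbors. Let $(p_s)_{0\le s\le1}$ be a continuously differentiable curve of positive probability vectors on them. Give the edge $z_j\to z_{j+1}$ the signed flux

$$I_s(j)=-\sum_{i\le j}\partial_sp_s(z_i).$$

Orient each edge by the sign of its flux, and let its rate be $|I_s(j)|$ divided by the mass of its source. These one-way rates have marginals $p_s$. The total forward rate and the total time-reversed rate at any state are each at most

$$\frac{2\max_j|I_s(j)|}{\min_jp_s(z_j)}.\tag{7}$$

Rescaling time changes neither of their time integrals.

We will choose integers $r\ge1$ and $1\le k\le d$, and a time $0<t_0\le1/2$. Stages $i=1,\dots,d-k$ run one after another during $[0,t_0]$. If $k=d$, the chain waits during this interval. A final stage runs during $[t_0,1]$.

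**Stage $i$.** At the start of this stage, $x_{<i}$ has its marginal law under $\rho_1$. The other coordinates are uniform and independent of it. Put $r_i=\min\{r,d-i\}$ and $n_i=N^{r_i}\ge2$. We freeze every coordinate outside $i,\dots,i+r_i$ and work conditionally on the frozen values.

The reflected Gray code is a path through all of $\mathcal T^{r_i+1}$. It is defined recursively: for $x_i=1,\dots,N$ in turn, traverse the path through $\mathcal T^{r_i}$, alternating its direction. Label the states $(\tau,j)$, where $\tau=x_i$ is the block and $j=1,\dots,n_i$ is the position within the block.

Let $p_\tau=\rho_1(x_i=\tau\mid x_{<i})$. The Lipschitz condition gives $e^{-L}\le Np_\tau\le e^L$. Define three densities with respect to the uniform law on the path:

$$f^0=1,\qquad f^1(\tau,j)=e^{-L}+(Np_\tau-e^{-L})\Big(1-\cos\frac{2\pi j}{n_i}\Big),\qquad f^2(\tau,j)=Np_\tau.$$

We interpolate linearly from $f^0$ to $f^1$ and then from $f^1$ to $f^2$, using transport along the path. At the end, $x_i$ has conditional law $p$ and the borrowed coordinates are uniform again. This is the starting condition for the next stage.

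All these densities are at least $e^{-L}$. Each signed flux is a difference of two distribution functions, so $|I_s(j)|\le1$. By (7), the largest total rate, forward or reversed, integrates to at most $4Ne^Ln_i$ over the stage.

The density $f^1$ changes by at most $2\pi e^L/n_i$ along every edge of the path. This includes the edges between blocks, because $1-\cos(2\pi j/n_i)$ vanishes at $j=0$ and $j=n_i$. Both $f^1$ and $f^2$ give mass $p_\tau$ to block $\tau$, so the second interpolation has no flux between blocks. Within a block, $f^2$ is constant.

Every edge with nonzero flux therefore satisfies $|q_t(y)/q_t(x)-1|\le2\pi e^{2L}/n_i$. Since

$$e^{u_t(y,x)}=\frac{q_t(y)}{q_t(x)}\,e^{t(U(y)-U(x))}$$

and $t\le t_0$, these edges have $|e^u-1|=O(n_i^{-1}+t_0)$. The stage contributes $O(n_i^{-1}+t_0^2n_i)$ to the bound of Lemma B.1.

**Final stage.** Freeze the first $d-k$ coordinates and order the configurations of the last $k$ by a Gray code. Let their conditional law be proportional to $e^{-sU}$, where $s=(t-t_0)/(1-t_0)$. This law is uniform at $t=t_0$, and it gives $q_1=\rho_1$.

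On each such path, $U$ varies by at most $Lk$. Hence $|I_s(j)|\le Lk$, and every conditional mass is at least $(Ne^L)^{-k}$. By (7), the integrated rates are at most $2Lk(Ne^L)^k$. On the edges of the path,

$$|u_t(y,x)|=|t-s|\,|U(y)-U(x)|\le Lt_0.$$

**Choice of parameters.** Put $B=\sum_{i\le d-k}n_i+k(Ne^L)^k$. For a constant $C_1\ge1$, we have shown

$$\Lambda\le C_1B,\qquad\log\mathbb E[W^2]\le C_1\Big(\sum_{i\le d-k}n_i^{-1}+t_0^2B\Big).$$

Let $\eta=\varepsilon/(4C_1)$ and choose

$$r=\lceil\log_N(d/\eta)\rceil,\qquad k=\min\big\{d,\max\{1,\lceil\log_N(1/\eta)\rceil\}\big\},\qquad t_0=\min\{1/2,\sqrt{\eta/B}\}.$$

If $k=d$, the sum of the $n_i^{-1}$ is empty. Otherwise it is at most $dN^{-r}+\sum_{j\ge k}N^{-j}\le3\eta$. Thus $\log\mathbb E[W^2]\le4C_1\eta=\varepsilon$.

Finally, $\sum_in_i\le Nd^2/\eta$, and $k(Ne^L)^k=O(1+\eta^{-C_2})$ for a constant $C_2$. Since $d^2/\varepsilon\ge1$, this gives the stated budget. The rates are one-way at all times, so they have the form $[G_t]_+$. ∎

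## C. Proof of Proposition 5.1

(a) We have $\mathbb E_{\rho_t}\mathcal K_t=-\mathbb E_{\rho_t}U$. Therefore

$$\partial_t\rho_t(x)=\sum_{y\ne x}\big(Q_t(x,y)\rho_t(y)-Q_t(y,x)\rho_t(x)\big)+\rho_t(x)\big(\mathcal K_t(x)-\mathbb E_{\rho_t}\mathcal K_t\big).$$

Sum this over $x\in V^c$. The first term contributes at most $\rho_t(\partial V)\max_x\lambda_t(x)\le e^{-\Delta}\max_x\lambda_t(x)$. The second contributes $\operatorname{Cov}_{\rho_t}(\mathbf 1_{V^c},\mathcal K_t)\le\frac12(\operatorname{Var}_{\rho_t}\mathcal K_t)^{1/2}$. Integrating in time gives

$$1-2e^{-\Delta}\le e^{-\Delta}\Lambda+\tfrac12\sqrt{\mathcal L},$$

which proves the claim.

(b) For $i=1,\dots,d$, interpolate the conditional law of $x_i$ linearly from uniform to $\rho_1(\cdot\mid x_{<i})$, using transport along a path through the $N$ tokens. By (7), each stage has budget at most $2Ne^L$. The final law is $\rho_1$. The true time reversal started from $\rho_1$ therefore has the same path law as the forward chain, and their Radon–Nikodym derivative is one. ∎

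## D. Proof of Theorem 6.1

Let $\sigma^2=\operatorname{Var}(\hat Z/Z_1)$ and $h_t(x)=\mathbb E[e^{A_1-A_t}\mid X_t=x]/Z_1$. The Feynman–Kac formula and the definition of $\mathcal K_t$ give

$$\partial_th_t(x)=-\sum_{y\ne x}Q_t(y,x)\big(h_t(y)-h_t(x)\big)-\mathcal K_t(x)h_t(x),\tag{8}$$

$$\partial_t\gamma_t(x)=\sum_{y\ne x}\big(Q_t(x,y)\gamma_t(y)-Q_t(y,x)\gamma_t(x)\big)+\mathcal K_t(x)\gamma_t(x).\tag{9}$$

**A flow that must climb.** By (8) and (9), the pair

$$m_t=\gamma_th_t,\qquad J_t(y,x)=\gamma_t(x)Q_t(y,x)h_t(y)$$

is a flow with $m_1=\rho_1$ and $\phi_t=\log h_t$. Its leaks satisfy $\mathcal R\le e^{-\Delta}\Lambda e^{\Delta/2}\le e^{-\Delta/4}\le1/\Delta$. Lemma A.1 gives

$$\Delta/2\le\Delta-3\le3D_0+2\langle u_+\rangle.\tag{10}$$

**Climbing produces variance.** By (8) and the unbiasedness of resampling, $Y_t=\sum_jw_t^jh_t(X_t^j)$ is a bounded martingale with $Y_1=\hat Z/Z_1$. Dropping the contribution of resampling to its quadratic variation gives

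$$\sigma^2\ge\frac{\operatorname{Var}_{\rho_0}h_0}M+\mathbb E\sum_{\text{jumps}}w^2\big(h_t(y)-h_t(x)\big)^2.\tag{11}$$

Here the sum runs over all jumps $x\to y$ of all walkers, and $w$ is the weight of the jumping walker. By Jensen's inequality,

$$D_0\le\log\mathbb E_{\rho_0}[h_0^2]\le\log(1+M\sigma^2)\le\sqrt M\,\sigma.$$

By (9) and unbiasedness, $\mathbb E\sum_jw_t^j\delta_{X_t^j}=\gamma_t$. Hence $\langle u_+\rangle=\mathbb E\sum_{\text{jumps}}w\,h_t(y)\,u_+$. For $u\ge0$ we have $u\le(1-e^{-u})(1+u)$, so

$$h_t(y)\,u_+\le|h_t(y)-h_t(x)|\,(1+u_+).$$

The Cauchy–Schwarz inequality and (11) now give

$$\langle u_+\rangle\le\sigma\Big(\mathbb E\sum_{\text{jumps}}(1+u_+)^2\Big)^{1/2}.$$

**Large climbs are rare.** Dividing (8) by $h_t(x)$ and integrating shows that, for each fixed $x$,

$$\int_0^1\sum_{y\ne x}Q_t(y,x)e^{u_t(y,x)}dt=\log\frac{h_0(x)}{h_1(x)}+U(x)+\int_0^1\bar\lambda_t(x)\,dt.$$

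The first term on the right is at most $Ld+\Lambda$, because $A_1\le Ld+\Lambda$. The second is nonpositive, and the third is at most $Nde^L\Lambda$. So the integral is at most $H=Ld+(1+Nde^L)\Lambda$.

Resampling creates no new states, so the expected number of states ever occupied is at most $M+\bar n$. Each holds at most $M$ walkers at a time. Thus

$$\mathbb E\sum_{\text{jumps}}e^u\le MH(M+\bar n).$$

Let $R=e+MH$. Since $(1+u)^2e^{-u}$ decreases for $u\ge1$, we have $(1+u_+)^2\le(1+\log R)^2(1+e^u/R)$ for all $u$. Consequently,

$$\mathbb E\sum_{\text{jumps}}(1+u_+)^2\le2(M+\bar n)(1+\log R)^2.$$

Inserting these bounds into (10) gives $\Delta/2\le6\sigma\sqrt{M+\bar n}\,(1+\log R)$. The theorem follows because $1+\log R=O(\log(2Md(1+\Lambda)))$, with a constant depending only on $N$ and $L$. ∎

## E. Proofs of Corollary 8.1 and Theorem 8.2

### E.1. Proof of Corollary 8.1

Changing one coordinate changes $U$ by at most $\beta$ in the Potts model and by at most $8\beta$ in the quartic model.

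Let $\nu(x)$ be the empirical distribution of the tokens of $x$, and let $\nu_0$ be uniform on $\mathcal T$. Up to a constant, $U(x)=-d\,\omega(\nu(x))$, where $\omega(\nu)=\frac\beta2\|\nu-\nu_0\|_2^2$ or $\omega(\nu)=\beta(\nu(+1)-\nu(-1))^4$. We verify (2) for this nonpositive version of $U$. Shifting it to have maximum zero only decreases $\gamma_1$ and leaves $\rho_t$ unchanged.

Put $I(\nu)=\mathrm{KL}(\nu\|\nu_0)$. There are at most $(d+1)^N$ empirical distributions. By the method of types, each satisfies

$$(d+1)^{-N}e^{-dI(\nu)}\le\rho_0\{x:\nu(x)=\nu\}\le e^{-dI(\nu)}.$$

Near $\nu_0$, we have $I(\nu)=\frac N2\|\nu-\nu_0\|_2^2+O(\|\nu-\nu_0\|_2^3)$. So in both models there is $\delta>0$ such that $\omega<I$ whenever $0<\|\nu-\nu_0\|_2\le\delta$. For the Potts model this uses $\beta<N$.

On the other hand, $\omega>I$ somewhere. In the quartic model, a point mass gives $\omega-I=\beta-\log2>0$. In the Potts model, give one token mass $1-1/N$ and split the rest evenly. Then

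$$\omega-I=\frac{N-2}N\left(\frac{\beta(N-2)}{2(N-1)}-\log(N-1)\right)>0.$$

By continuity, $Z_1\ge e^{\Omega(d)}$.

Take $V=\{x:\|\nu(x)-\nu_0\|_2\le\delta\}$. The type bounds give $\rho_0(V^c)\le e^{-\Omega(d)}$. They also give $\gamma_1(V)\le(d+1)^N$, so $\rho_1(V)\le e^{-\Omega(d)}$. For large $d$, the empirical distributions on $\partial V$ lie in the compact shell $\delta/2\le\|\nu-\nu_0\|_2\le\delta$, where $\omega-I$ has a negative maximum. Thus $\gamma_1(\partial V)\le e^{-\Omega(d)}$, and $V$ is a well of depth $\Delta=c_0d$ for some $c_0>0$.

Suppose $\mathrm{ESS}\ge e^{-\varepsilon}$ with $\varepsilon\le\Delta/400$. By Theorem 3.1, either $\Lambda>e^{\Delta/4}$ or $\Lambda\ge\Delta^2/(400\varepsilon)$. In the stated range of $\varepsilon$, both give $\Lambda=\Omega(d^2/\varepsilon)$. Theorem 4.1 gives the matching upper bound, since $\varepsilon^{-C}\le d\le d^2/\varepsilon$ when $c$ is small enough. ∎

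### E.2. Proof of Theorem 8.2

We use the flow of Appendix A.2 and bound $\kappa$ from below. Constants depend only on $\beta$. By equivariance, $\mathbb P^*$ is invariant under permutations of the sites. So $m_t(x)$ depends only on the **level** of $x$, its number of plus spins.

**An uphill window.** Let $\Gamma_t(k)$ be the $\gamma_t$-mass of level $k$, and let $\mu_k=2k/d-1$. Fix $0<\delta\le1/4$ with $64\beta\delta^2\le1$. For large $d$, all $t$, and $\delta\le\mu_k\le2\delta$,

$$\log\frac{\Gamma_t(k)}{\Gamma_t(k-1)}\le\log\frac{d-k+1}k+8\beta\mu_k^3\le-\frac32\mu_k+O(1/d)\le-\delta.\tag{12}$$

Since $I\ge\mu^2/2\ge\beta\mu^4$ for $|\mu|\le2\delta$, the type bounds show that $\rho_0(|\mu|\ge\delta)$ and $\rho_1(|\mu|\le2\delta)$ are both $e^{-\Omega(d)}$. By (3) and (4), either $\kappa=\Omega(d)$ and we are done, or

$$m_0(|\mu|\ge\delta)\le1/12,\qquad m_1(|\mu|>2\delta)\ge2/3.$$

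After flipping all spins if necessary, we may assume $m_1(\mu>2\delta)\ge1/3$.

**The cost of one block.** Let $\vartheta=e^{-\delta/2}$, and let $b$ be the least integer with $\vartheta^{b-1}(1+e\Lambda)\le1/8$. Then $b=O(\log(2+\Lambda))$. Consider a block of levels $k,\dots,k+b$ whose magnetizations lie in $[\delta,2\delta]$. Let $\kappa_{\mathrm{block}}$ be the contribution of its edges to $\langle\ell(a)+\ell(a-u)\rangle$.

Write $T_j$ for the $m_t$-mass of the levels at least $k+j$, and put $p_j=T_j-T_{j+1}$. Define the Lipschitz function

$$\Xi_t=\max\Big\{0,\ \max_{1\le j\le b}(T_j-\vartheta^j)\Big\}.$$

Then $\Xi_0\le1/12$ and $\Xi_1\ge1/3-\vartheta^b$. Almost everywhere on $\{\Xi_t=0\}$ we have $\dot\Xi_t=0$. At almost every other time, $\dot\Xi_t=\dot T_j$ for a maximizing index $j$. This derivative is at most the flux from level $k+j-1$ to level $k+j$.

Maximality, together with $T_0\le1$ when $j=1$, gives $p_{j-1}\le\vartheta^{j-1}(1-\vartheta)$. There are two cases.

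- If $j<b$, maximality also gives $p_j\ge\vartheta^j(1-\vartheta)$. By (12) and permutation invariance, every upward edge between the two levels has
$$e^u=\frac{p_j}{p_{j-1}}\cdot\frac{\Gamma_t(k+j-1)}{\Gamma_t(k+j)}\ge e^{\delta/2}.$$
By (5) with $\theta=\delta/8$, each such edge has $\ell(a)+\ell(a-u)\ge\delta^2/32$.

- If $j=b$, then (6) with $s=1$ bounds the flux by $\sum J\ell(a)+e\,\vartheta^{b-1}\max_x\lambda_t(x)$, where the sum is over the upward edges between the two levels.

Integrating in time gives

$$\frac14-\vartheta^b\le\frac{32}{\delta^2}\kappa_{\mathrm{block}}+e\,\vartheta^{b-1}\Lambda.$$

By the choice of $b$, it follows that $\kappa_{\mathrm{block}}\ge\delta^2/256$.

**Summing over blocks.** If $\Lambda\le e^{cd}$ with $c$ small enough, the window contains at least $\delta d/(4b)$ blocks with disjoint edge sets. By (4), $\kappa\ge\delta^3d/(1024b)$. Since $\mathrm{ESS}\le e^{-\kappa}$ and $b=O(\log(2+\Lambda))$, the theorem follows after decreasing $c$ if necessary. ∎
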